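# On the Worst-Case Relative Error of the Lanczos Method for the Matrix Logarithm and the Inverse Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gu, Srivastava and Liu bounded the relative errors of the Lanczos approximations to $\log(A)\beta$ and $A^{-1/2}\beta$, and asked whether their bounds can be improved. We determine the worst case of these errors, in exact arithmetic, over all vectors $\beta$ and all symmetric matrices of any size with spectrum in $[a,b]\subset(0,\infty)$. The upper and lower bounds agree up to absolute constants for every interval and every step $k$. For the logarithm, they reveal an initial overshoot: if $a\le 1$ and $k\le\sqrt b$, the worst relative error has order $(\sqrt b/k)/\log(1+\sqrt b/k)$, although the zero vector has relative error one. For a fixed interval and $k\to\infty$, we also find the exact constants. The worst relative error is then asymptotic to the best relative polynomial approximation error times an explicit function of $b/a$, whose supremum is $8/(3\sqrt3)$.

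**Keywords:** Lanczos method; matrix logarithm; inverse square root; relative error; lower bound

**MSC:** 65F60; 41A10; 65F10

## 1. Introduction

The vectors $\log(A)\beta$ and $A^{-1/2}\beta$ arise in log-determinant estimation and Gaussian sampling, and they are commonly computed by the Lanczos method [2]. Let $A$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. Let $f_k$ be the $k$-th Lanczos approximation to $f(A)\beta$, and put
$$\kappa=\frac ba,\qquad z=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Gu, Srivastava and Liu [1] studied the relative Euclidean error $\|f(A)\beta-f_k\|/\|f(A)\beta\|$. When $a$ and $b$ are the extreme eigenvalues, their bounds for $\log x$ and $x^{-1/2}$ can be written as
$$\frac{2\|\beta\|}{\|\log(A)\beta\|}\,\frac{\sqrt\kappa+1}{k}\,z^k\qquad\text{and}\qquad\frac{2\|\beta\|}{\sqrt a\,\|A^{-1/2}\beta\|}\,z^k.$$
They observed that the bounds are loose for large $\kappa$ and asked for improvements. The prefactors also depend on the vector being computed. The second can reach $2\sqrt\kappa$. The first has no finite supremum when $1\in[a,b]$, which is the case in both test families of [1].

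To find how far such bounds can be improved, we study
$$\mathcal E_k(f)=\sup_{A,\beta}\frac{\|f(A)\beta-f_k\|}{\|f(A)\beta\|},$$
where $A$ has any size and spectrum in $[a,b]$, and $f(A)\beta\ne0$. With $\mathcal P_j$ the polynomials of degree at most $j$, we compare it with
$$\mathcal B_k(f)=\inf\{\epsilon:\ |f-q|\le\epsilon|f|\text{ on }[a,b]\text{ for some }q\in\mathcal P_{k-1}\}\le1 .$$

Much of the earlier work concerns absolute errors. It uses Chebyshev or Faber expansions [3,4] or integral representations [5,6]; see [7] for $\beta^T\log(A)\beta$. Another line of work compares $f_k$ with the best Krylov approximation [8,9]. The strongest result we know in that line is due to Chen and Persson [10]: if $f(x)$ or $f(x)/x$ is a Stieltjes function, the loss is at most $\frac12(\kappa^{1/2}+\kappa^{-1/2})$, and this factor is optimal over the class. For such functions this gives $\mathcal E_k\le\sqrt\kappa\,\mathcal B_k$. The worst relative error for $\beta^TA^{-1}\beta$ is known from Greenbaum's analysis of conjugate gradients [11]. To our knowledge, $\mathcal E_k(\log)$ and $\mathcal E_k(x^{-1/2})$ have not been determined before.

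Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $\sim$ refers to $k\to\infty$ with $a,b$ fixed. We determine the order of $\mathcal E_k(\log)$ for all $a,b,k$. In the case $a\le1\le b$, the result is
$$\mathcal E_k(\log)\asymp\begin{cases}\dfrac{\sqrt b/k}{\log(1+\sqrt b/k)},&k\le\sqrt b,\\[3mm] \dfrac{\log(1+\sqrt\kappa/k)}{1+\log(1/a)}\,z^{k-1},&k\ge\sqrt b.\end{cases}\tag{1}$$
We also prove $\mathcal E_k(x^{-1/2})\asymp z^k\min\{1,\kappa^{1/4}k^{-1/2}\}$ for all $a,b,k$. For both functions, $\mathcal E_k\sim C(\kappa)\mathcal B_k$ with the same explicit $C(\kappa)<8/(3\sqrt3)$.

Section 2 collects standard identities. Section 3 contains the results and proofs, including a result for $\beta^T\log(A)\beta$. Section 4 gives examples, and Section 5 concludes.

## 2. Lanczos Approximation and Its Error

Let $Q_k$ be the Lanczos basis and $S_k=Q_k^TAQ_k$, so that $f_k=\|\beta\|Q_kf(S_k)e_1$. Define the spectral measure $\mu$ and its Gauss rule $\mathcal G$ by
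$$\int h\,d\mu=\beta^Th(A)\beta,\qquad \mathcal G(h)=\|\beta\|^2e_1^Th(S_k)e_1 .$$
Then $\beta^Tf_k=\mathcal G(f)$ and $\|f_k\|^2=\mathcal G(f^2)$. Every finitely supported positive measure on $[a,b]$ is a spectral measure.

If $\mu$ has at most $k$ atoms, the process terminates with zero error, so we assume that it has more. Let $\theta_1<\dots<\theta_k$ be the eigenvalues of $S_k$. The polynomial $\pi_k(x)=\prod_i(\theta_i-x)$ is $\mu$-orthogonal to $\mathcal P_{k-1}$. Moreover, $f_k=q(A)\beta$, where $q\in\mathcal P_{k-1}$ interpolates $f$ at the $\theta_i$ [10,12].

Let $\mathcal S$ be the class of functions
$$f(x)=f(1)\pm\int_0^\infty\Big(\frac1{x+t}-\frac1{1+t}\Big)d\sigma(t),$$
where $\sigma\neq0$ is a positive measure on $[0,\infty)$ with $\int(1+t)^{-2}d\sigma<\infty$. It contains $\log x$, with $d\sigma=dt$, and $x^{-1/2}$, with $d\sigma=dt/(\pi\sqrt t)$. It also contains $1/x$.

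Suppose that $p$ has degree $k$ and no zero in $(-\infty,0]$. Since $(1-p(x)/p(-t))/(x+t)\in\mathcal P_{k-1}$, there is $q\in\mathcal P_{k-1}$ with
$$f(x)-q(x)=\pm\,p(x)\int\frac{d\sigma(t)}{(x+t)\,p(-t)}.\tag{2}$$
For $p=\pi_k$, this is the Lanczos error function (cf. [5]).

The optimality of conjugate gradients gives, for $t\ge0$ [12],
$$R(t):=\int\frac{d\mu}{x+t}-\mathcal G\Big(\frac1{x+t}\Big)=\min_{p\in\mathcal P_k,\ p(-t)=1}\int\frac{p^2}{x+t}\,d\mu.\tag{3}$$
If $\mu$ has exactly $k+1$ atoms $x_j$, with masses $\mu_j$ and Lagrange polynomials $l_j$, the Cauchy–Schwarz inequality evaluates the minimum:
$$\frac1{R(t)}=\sum_j\frac{(x_j+t)\,l_j(-t)^2}{\mu_j}.\tag{4}$$
The integrals of $\frac1{1+t}-\frac1{x+t}$ against $dt$ and $2\log t\,dt$ over $(0,\infty)$ are $\log x$ and $\log^2x$. Hence
$$\mathcal G(\log)-\int\log x\,d\mu=\int_0^\infty R\,dt,\qquad \mathcal G(\log^2)-\int\log^2x\,d\mu=2\int_0^\infty R\log t\,dt.\tag{5}$$

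We parametrize $[a,b]$ by $x(\zeta)=\frac{a+b}2-\frac{b-a}4(\zeta+\zeta^{-1})$, with $\zeta=e^{i\phi}$ and $0\le\phi\le\pi$. Then $x(z_t)=-t$, where
$$z_t=\frac{\sqrt{b+t}-\sqrt{a+t}}{\sqrt{b+t}+\sqrt{a+t}},\qquad\frac{d}{dt}\log z_t=-\frac1{\sqrt{(a+t)(b+t)}}.\tag{6}$$
Integration gives
$$z\,e^{-t/\sqrt{ab}}\le z_t\le z\,(1+t/a)^{-1/\sqrt\kappa}.\tag{7}$$
For $|\zeta|=1$, the function $\sqrt{(a+t)(b+t)}/(x+t)$ equals the Poisson kernel $(1-z_t^2)/|1-z_t\zeta|^2$. We use the corresponding probability measure at $t=0$ and its geometric mean:
$$d\omega=\frac{\sqrt{ab}}{x}\frac{d\phi}\pi=\frac{\sqrt{ab}\,dx}{\pi x\sqrt{(x-a)(b-x)}},\qquad M(h)=\exp\int\log|h|\,d\omega .$$

## 3. Main Achievements

We use the abbreviations
$$m=\frac{\sqrt\kappa}k,\quad L=\log(1+m),\quad\Lambda=z+|\log a|,\quad\delta=\frac b{k^2},\quad\Theta=\frac{\sqrt\delta}{\log(1+\sqrt\delta)} .$$
Note that $1\le\Theta\le1+\sqrt\delta/2$. Five lemmas precede the theorems.

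**Lemma 1.** *For every $f$,*
$$\|f(A)\beta-f_k\|\le\mathcal B_k(f)\,\big(\|f(A)\beta\|+\|f_k\|\big).\tag{8}$$
*If $g(x)=\int d\sigma(t)/(x+t)$ belongs to $\mathcal S$, then*
$$\mathcal B_k(g)\le\frac2{g(a)}\int\frac{z_t^k}{a+t}\,d\sigma(t).\tag{9}$$

**Proof.** The method is exact on $\mathcal P_{k-1}$. So for $q\in\mathcal P_{k-1}$ the error equals $(f-q)(A)\beta-\|\beta\|Q_k(f-q)(S_k)e_1$, which gives (8).

For (9), use (2) with the Chebyshev polynomial $p=\frac12(\zeta^k+\zeta^{-k})$. Then $|g-q|/g$ at $x$ is at most the mean of $2z_t^k$ under the probability measure $d\sigma(t)/((x+t)g(x))$. The density of this measure with respect to the one for $x=a$ is nondecreasing in $t$, while $z_t$ decreases. By Chebyshev's integral inequality, the mean is largest at $x=a$. $\square$

The next lemma controls the term $\|f_k\|$ in (8).

**Lemma 2.** *Let $f=\log$, $\|\beta\|=1$ and $N=\|\log(A)\beta\|$. Then $\|f_k\|\lesssim N+\log(1+\Theta N)$.*

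**Proof.** Write $x=b\sin^2u$ for $0<x\le b$, and take the classical polynomial
$$P(x)=\frac{\sin((2k-1)u)}{(2k-1)\sin u}\in\mathcal P_{k-1}.$$
It satisfies $|P(x)|\le\min\{1,\sqrt{\delta/x}\}$. Its zeros are positive and $P(0)=1$, so $P(-t)\ge1$ for $t\geq0$.

Put $y=\sqrt x$ and $\psi(y)=y/\log(1+y)$. Since $(y-1)/\log y$ is increasing,
$$\frac{|x-1|}{\sqrt{x+1}\,|\log x|}=\frac{y+1}{2\sqrt{y^2+1}}\cdot\frac{y-1}{\log y}\le\psi(y).$$
The function $\psi$ increases and $\psi(y)/y$ decreases, so $\psi(y)|P(x)|\le\psi(\sqrt\delta)=\Theta$. Therefore
$$\frac{(x-1)^2P(x)^2}{x+1}\le\Theta^2\log^2x\qquad(0<x\le b).$$

Now test (3) with the constant $1$ and with a multiple of $(x-1)P(x)$. With $Y=\Theta N$, this gives $R(t)\le\min\{1/t,\,Y^2/t^2\}$ for $t\ge1$. In the second identity of (5), the range $t<1$ contributes a nonpositive amount. Thus
$$\|f_k\|^2-N^2\le2\int_1^\infty\min\Big\{\frac1t,\frac{Y^2}{t^2}\Big\}\log t\,dt .$$
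The right side equals $2Y^2$ if $Y\le1$, and $4\log^2Y+4\log Y+2$ otherwise. In both cases it is $\lesssim\log^2(1+Y)$. $\square$

We next construct two families of hard inputs. The first governs the late iterations.

**Lemma 3.** *For $f\in\mathcal S$ and $t_0=a\min\{1,m\}$,*
$$\mathcal E_k(f)\ge\frac{z^k\,\sigma([0,t_0])}{64e\,a\,\|f\|_{L^2(\omega)}} .$$
*Moreover, $\|\log\|_{L^2(\omega)}\le3\Lambda$.*

**Proof.** The $n$-point Gauss rules of $\omega$ with $n>k$ are spectral measures. They share the same $\pi_k$, hence the same interpolant $q$, and they converge weakly to $\omega$. So $\mathcal E_k(f)\ge\|f-q\|_{L^2(\omega)}/\|f\|_{L^2(\omega)}$.

The signed measure
$$d\lambda=\operatorname{Re}\frac{(1-z^2)\zeta^k}{(1-z\zeta)^2}\,\frac{d\phi}\pi$$
annihilates $\mathcal P_{k-1}$ and satisfies $|\lambda|\le\omega$. By the Poisson formula,
$$\|f-q\|_{L^2(\omega)}\ge\Big|\int f\,d\lambda\Big|=\int\frac{(1-z^2)\,z_t^k\,d\sigma(t)}{(1-zz_t)^2\sqrt{(a+t)(b+t)}} .$$
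For $t\le t_0$, (7) gives $z_t^k\ge z^k/e$. Also,
$$1-z^2\ge\kappa^{-1/2},\qquad1-zz_t\le1-z_t^2\le4\sqrt{2/\kappa},\qquad\sqrt{(a+t)(b+t)}\le2a\sqrt\kappa .$$
This proves the first claim.

The substitution $\zeta=(z+u)/(1+zu)$ turns the Poisson measure at $z$ into the uniform measure on $|u|=1$, and gives $x=a(1+z)^2/|1+zu|^2$. By Parseval's identity,
$$\|\log(x/a)\|_{L^2(\omega)}^2=4\log^2(1+z)+2\sum_{n\ge1}z^{2n}/n^2\le9z^2.\qquad\square$$

The second family has one dominant eigenvalue, which $k$ weakly weighted eigenvalues prevent the method from resolving.

**Lemma 4.** *Let $a\le\xi\le\delta/2$ and $0<\varepsilon\le1$. Put $y_0=\delta$ and $y_j=\delta+(b-\delta)\sin^2\frac{j\pi}{2(k-1)}$ for $1\le j\le k-1$. Let $A=\operatorname{diag}(\xi,y_0,\dots,y_{k-1})$, and let $\beta$ have the entry $1$ at $\xi$ and $\sqrt{\varepsilon/(1+j^2)}$ at $y_j$. Then, for $f=\log$,*
$$\frac{\|\log(A)\beta-f_k\|}{\|\log(A)\beta\|}\gtrsim\frac{\log(1+\varepsilon\delta/\xi)}{|\log\xi|+\sqrt\varepsilon\,(1+|\log\delta|)}.\tag{10}$$

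**Proof.** We have $\delta(1+j^2)\le y_j\le8\delta(1+j^2)$. Hence $\|\beta\|\asymp1$, and $\|\log(A)\beta\|$ is at most a constant times the denominator on the right of (10).

Let $0\le t\le\delta$. The Lagrange polynomial of the node $\xi$ satisfies
$$l_\xi(-t)=\prod_j\frac{y_j+t}{y_j-\xi}\le\exp\sum_j\frac{3\delta}{y_j}\lesssim1 .$$
Let $\tilde l_j$ be the Lagrange polynomials of $y_0,\dots,y_{k-1}$ alone. Then $\tilde l_0(-t)\le\prod_{j\ge1}(1+2/j^2)\lesssim1$. For $k\geq2$, the $y_j$ are Chebyshev extreme points. Their barycentric weights have equal modulus, apart from a factor $\frac12$ at the two ends [13]. Thus
$$|\tilde l_j(-t)|\le2\,\tilde l_0(-t)\frac{\delta+t}{y_j+t}\lesssim\frac1{1+j^2},\qquad|l_{y_j}(-t)|=\frac{\xi+t}{y_j-\xi}|\tilde l_j(-t)|\lesssim\frac{\xi+t}{\delta(1+j^2)^2}.$$

By (4), $1/R(t)\lesssim(\xi+t)+(\xi+t)^2/(\varepsilon\delta)$. Integrating over $[0,\delta]$ gives
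$$\int_0^\infty R\,dt\gtrsim\log\Big(1+\frac{\varepsilon\delta}\xi\Big)-\log(1+\varepsilon)\ge\frac13\log\Big(1+\frac{\varepsilon\delta}\xi\Big).$$
The last step uses $\delta/\xi\ge2$ and $(1+\varepsilon)^3\le(1+2\varepsilon)^2$. By (5), the integral equals $\beta^T(f_k-\log(A)\beta)$, and (10) follows. $\square$

The last lemma is the classical construction of Markov, Bernstein and Szegő [14,15]. Let $w\not\equiv0$ be a polynomial of degree at most $d$ that is nonnegative on $[a,b]$. By the Fejér–Riesz theorem, $w(x(\zeta))=|D(\zeta)|^2$ for $|\zeta|=1$. Here $D$ is a real polynomial of degree at most $d$, with $D(0)>0$ and no zeros in $|\zeta|<1$. We call $D$ the *factor* of $w$. The Poisson formula gives $D(z)=M(\sqrt w)$.

**Lemma 5.** *For $2k>d$, the formula $p(x(\zeta))=\frac12[\zeta^{-k}D(\zeta)+\zeta^kD(1/\zeta)]$ defines a polynomial of degree $k$ with $p^2\le w$ on $[a,b]$ and*
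$$\Big|\frac{2z_t^k\,p(-t)}{D(z_t)}-1\Big|\le z^{2k-d}\qquad(t\ge0).\tag{11}$$
*If $w>0$ on $[a,b]$, there are points $a=x_0<\dots<x_k=b$, depending continuously on $D$, with $p(x_j)=(-1)^j\sqrt{w(x_j)}$.*

**Proof.** On the unit circle, $p=\operatorname{Re}(\zeta^{-k}D)$, so $p^2\le w$. Also $p=\frac12\zeta^{-k}D\,(1+B)$, where $B=\zeta^{2k}D(1/\zeta)/D(\zeta)$ is $\zeta^{2k-d}$ times a finite Blaschke product. This gives (11).

If $w>0$, then $p=\sqrt w\cos\gamma$ with $\gamma=k\phi-\arg D=\frac12\arg B$. This phase increases strictly from $0$ to $k\pi$. Take $x_j$ where $\gamma=j\pi$. $\square$

We can now state the main result.

**Theorem 1.** *Let $0<a<b$, $k\ge1$ and $\alpha=\max\{0,\log a\}$. Put*
$$\Phi=\min\Big\{1,\ \frac{z^k\log(1+\sqrt\kappa/k)}{z+|\log a|}\Big\},\qquad\Omega=1+\frac{\log(1+\alpha\Theta)}\alpha,$$
*with $\Omega=1+\Theta$ when $\alpha=0$. Then*
$$\mathcal B_k(\log)\asymp\Phi\qquad\text{and}\qquad\mathcal E_k(\log)\asymp\Omega\,\Phi .$$
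*In particular, (1) holds when $a\le1\le b$.*

**Proof.** It suffices to prove $\Omega\Phi\lesssim\mathcal E_k\lesssim\Omega\,\mathcal B_k\lesssim\Omega\Phi$.

*Step 1: $\mathcal E_k\lesssim\Omega\mathcal B_k$.* For $\|\beta\|=1$, we have $N\ge\alpha$. Since $\log(1+\Theta N)/N$ decreases in $N$, Lemma 2 gives $\|f_k\|\lesssim\Omega N$. Now apply (8).

*Step 2: $\mathcal B_k\lesssim\Phi$.* Substitute $y=z_t$ and use $z\le e^{-2/\sqrt\kappa}$ to obtain
$$J_k:=\int_0^\infty\frac{z_t^k\,dt}{a+t}=\int_0^zy^{k-1}\frac{1+y}{1-y}\,dy\le2z^k\sum_{j\ge0}\frac{z^j}{k+j}\le2z^k\Big(\frac1k+\int_0^\infty\frac{e^{-2s/\sqrt\kappa}}{k+s}ds\Big).$$
The last integral is at most $\log(1+m/2)$, by integration by parts and Jensen's inequality. Since $1/k\le2L$, we get $J_k\le6z^kL$. Note also that $z=\tanh(\frac14\log\kappa)\asymp\min\{1,\log\kappa\}$.

Suppose that $\log a\ge1$ or $|\log a|\ge2\log\kappa$. Then $|\log x|\ge\frac12|\log a|\ge\Lambda/4$ on $[a,b]$. Formula (2) with the Chebyshev polynomial gives $|\log x-q(x)|\le2J_k$. Hence $\mathcal B_k\lesssim z^kL/\Lambda$.

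Otherwise, $a<e$ and $|\log a|<2\log\kappa$. Treating $\kappa\le e$ and $\kappa>e$ separately, we find
$$\Lambda\asymp z\,(1+|\log a|).\tag{12}$$
The function $g(x)=\frac{\log x}{x-1}=\int_0^\infty\frac{dt}{(1+t)(x+t)}$ satisfies $g(a)\gtrsim1+|\log a|$. For $k\ge2$, multiplication by $x-1$ and (9) give
$$\mathcal B_k(\log)\le\mathcal B_{k-1}(g)\le\frac{2J_{k-1}}{g(a)}\lesssim\frac{z^kL}\Lambda .$$
For $k=1$, we have $\Lambda\lesssim\log\kappa\lesssim zL$, so $\Phi\asymp1$. Since $\mathcal B_k\le1$ always holds, Step 2 is complete.

*Step 3: $\mathcal E_k\gtrsim\Phi$.* If $m^2\le2$, Lemma 3 gives $\mathcal E_k\gtrsim z^km/\Lambda\ge\Phi$. If $m^2=\delta/a>2$, then $z\asymp1$. Lemma 4 with $\xi=a$ and $\varepsilon=1$ gives $\mathcal E_k\gtrsim L/(\Lambda+L)\gtrsim\Phi$. This proves the required lower bound when $\Omega\le4$.

*Step 4: $\mathcal E_k\gtrsim\Omega\ge\Omega\Phi$ when $\Omega>4$.* Put $\xi=e^\alpha=\max\{1,a\}$. The assumption gives $1+\alpha\Theta\ge\xi^3$. It also gives $\Theta\ge3\xi$: this is immediate for $\alpha=0$, and follows from $e^{3\alpha}-1\ge3\alpha e^\alpha$ for $\alpha>0$. Since $\Theta\le1+\sqrt\delta/2$, we get $\sqrt\delta\ge4\xi$. Choose $\varepsilon$ by
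$$\sqrt\varepsilon=\frac{1+\alpha\Theta}{\sqrt\delta}=\frac{\alpha+1/\Theta}{\log(1+\sqrt\delta)}\le\frac{\alpha+1/3}{\alpha+\log4}<1 .$$
Lemma 4 applies. The denominator on the right of (10) is $\lesssim\alpha+1/\Theta$, and $\varepsilon\delta/\xi\ge1+\alpha\Theta$. Therefore
$$\mathcal E_k\gtrsim\Theta\,\frac{\log(2+\alpha\Theta)}{1+\alpha\Theta}\gtrsim\Omega-1\gtrsim\Omega .$$

Finally, let $a\le1\le b$. Then (12) holds and $\Omega\asymp\Theta$. For $k\le\sqrt b$, we have $z^{k-1}\ge e^{-2}$ and $L\ge\log(1+a^{-1/2})$, so $\Phi\asymp1$. For $k\ge\sqrt b$, we have $\Theta\asymp1$ and $L\lesssim1+\log(1/a)$. This yields (1). $\square$

The inverse square root has no overshoot.

**Theorem 2.** *For all $0<a<b$ and $k\ge1$,*
$$z^k\min\Big\{1,\frac{\kappa^{1/4}}{\sqrt k}\Big\}\lesssim\mathcal E_k(x^{-1/2})\le4z^k\min\Big\{1,\frac{\kappa^{1/4}}{\sqrt{\pi k}}\Big\}.$$

**Proof.** The lower bound is Lemma 3, with $\sigma([0,t_0])=2\sqrt{t_0}/\pi$ and $\|x^{-1/2}\|_{L^2(\omega)}\le a^{-1/2}$.

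Since $\|f(A)\beta\|^2-\|f_k\|^2=R(0)\ge0$, inequality (8) gives $\mathcal E_k\le2\mathcal B_k$. Insert (7) in (9) and substitute $t=a\tan^2u$ to get
$$\mathcal B_k\le\frac{4z^k}\pi\int_0^{\pi/2}(\cos u)^{2k/\sqrt\kappa}\,du .$$
The bounds $\cos u\le1$ and $\cos u\le e^{-u^2/2}$ finish the proof. $\square$

We now find the exact asymptotic constants. Define
$$C(\kappa)=\frac{1+z}{\max_{0\le s\le1}\sqrt s\,\big(\sqrt{1-s}+\sqrt{1-s/\kappa}\big)}.\tag{13}$$

**Theorem 3.** *Fix $0<a<b$. Let $f\in\mathcal S$ with $0\in\operatorname{supp}\sigma$, and put $\Sigma_k=\int z_t^k\,d\sigma$. As $k\to\infty$,*
$$\mathcal B_k(f)\sim\frac{2\Sigma_k}{a(1+z)^2M(f)},\qquad\mathcal E_k(f)\sim C(\kappa)\,\mathcal B_k(f).$$
*We have $C(\kappa)<8/(3\sqrt3)=\lim_{\kappa\to\infty}C(\kappa)$. In particular,*
$$\mathcal E_k(\log)\sim C(\kappa)\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa\,M(\log)}\,\frac{z^k}k,\qquad\mathcal E_k(x^{-1/2})\sim C(\kappa)\big(\kappa^{1/4}+\kappa^{-1/4}\big)\frac{z^k}{\sqrt{\pi k}}.\tag{14}$$

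**Proof.** *Preparation.* Since $z_t=O(1/t)$, we have $\Sigma_2<\infty$. For $\tau>0$,
$$\int_\tau^\infty z_t^kd\sigma\le z_\tau^{k-2}\Sigma_2,\qquad\Sigma_k\ge z_{\tau/2}^k\,\sigma([0,\tau/2]).$$
Hence, for bounded continuous $F$,
$$\Sigma_k^{-1}\int z_t^kF(t)\,d\sigma(t)\to F(0).\tag{15}$$

Since $f'$ never vanishes, $f$ has at most one zero, and that zero is simple. So $M(f)>0$. We can choose polynomials with $0\le\rho_-\le f^2\le\rho_+$ and $\rho_+>0$ on $[a,b]$, such that both $M(\sqrt{\rho_\pm})$ are arbitrarily close to $M(f)$. For $\rho_-$, divide out the double zero of $f^2$, if there is one, and apply Weierstrass's theorem. For $\rho_+$, approximate $f^2+\eta$ with small $\eta>0$ and use monotone convergence. Below we first let $k\to\infty$ with $\rho_\pm$ fixed, and then let $M(\sqrt{\rho_\pm})\to M(f)$.

Let $D_\pm$ be the factors of $\rho_\pm$. For $0\le c\le a$, the factor of $x-c$ is
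$$D_c(\zeta)=\tfrac12\big[(1+\zeta)\sqrt{a-c}+(1-\zeta)\sqrt{b-c}\big].$$
Put $H(y)=\max_{0\le c\le a}\sqrt c\,D_c(y)$, which is positive and continuous on $[0,z]$. From $(1-z)\sqrt b=(1+z)\sqrt a$, we obtain
$$M(x)=D_0(z)^2=a(1+z)^2,\qquad C(\kappa)=\frac{M(x)}{2H(z)}.\tag{16}$$

*Best approximation.* Use (2) with $p$ from Lemma 5. The choice $w=x^2\rho_-$ gives $\mathcal B_k\le\int d\sigma/p(-t)$. For $w=x^2\rho_+$, the error $f-q$ alternates in sign at $x_0,\dots,x_k$, with modulus at least $I\sqrt{\rho_+(x_j)}$, where
$$I=\int\frac a{a+t}\,\frac{d\sigma}{p(-t)} .$$
A polynomial in $\mathcal P_{k-1}$ with relative error below $I$ would differ from $q$ by a polynomial with $k$ sign changes, which is impossible. So $\mathcal B_k\ge I$. Now (11), (15) and (16) give the asymptotics of $\mathcal B_k$.

*Upper bound for $\mathcal E_k$.* Put $v_t(x)=\pi_k(x)/((x+t)\pi_k(-t))$. By (2), the Lanczos error function is $\pm\int v_t\,d\sigma$. Fix $0<c<a$, and take $p$ from Lemma 5 with $w=(x-c)\rho_-$. The orthogonality of $\pi_k$ and the arithmetic–geometric mean inequality give
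$$\int(x+t)v_t^2\,d\mu=\int\frac{v_t\,p}{p(-t)}\,d\mu\le\int(x-c)v_t^2\,d\mu+\frac1{4p(-t)^2}\int\frac{p^2}{x-c}\,d\mu .$$
The last integral is at most $\|f(A)\beta\|^2$. Thus $\|v_t\|_{L^2(\mu)}\le\|f(A)\beta\|/(2\sqrt c\,p(-t))$. By Minkowski's inequality, (11) and (15),
$$\mathcal E_k\le\int\frac{d\sigma}{2\sqrt c\,p(-t)}\sim\frac{\Sigma_k}{\sqrt c\,D_c(z)\,D_-(z)}.\tag{17}$$
Optimizing $c$ gives $\limsup\mathcal E_k/\Sigma_k\le1/(H(z)M(f))$.

*Lower bound for $\mathcal E_k$.* As in [10,11], we use $k+1$ eigenvalues. We choose them and their weights so that the preceding estimate of $v_0$, with $\rho_+$ in place of $f^2$, is an equality.

Take $p$ and $x_j$ from Lemma 5 with $w=(x-c)\rho_+$, where $0<c<a$. Since $l_j(0)$ has sign $(-1)^j$, the numbers
$$\nu_j=\frac{l_j(0)\,p(x_j)}{p(0)}$$
are positive and sum to one. The function $\chi(c)=c\sum_j\nu_j/(x_j-c)$ is continuous on $(0,a)$. Because $l_0(0)\ge1$,
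$$\frac{c\sqrt{\rho_+(a)}}{p(0)\sqrt{a-c}}\le\chi(c)\le\frac c{a-c}.$$
For fixed $k$, $p(0)$ is bounded in $c$. We may therefore fix $c=c(k)$ with $\chi(c)=1$.

Give $x_j$ the mass $\mu_j=\nu_j/\rho_+(x_j)$. Then $\|f(A)\beta\|\le1$. Define $r\in\mathcal P_k$ by
$$r(x_j)=\frac{x_j\,p(x_j)}{2p(0)(x_j-c)} .$$
Lagrange interpolation gives $r(0)=\frac12(1+\chi(c))=1$. Also $\mu_jr(x_j)=l_j(0)x_j/(2p(0)^2)$. For $q\in\mathcal P_{k-1}$, the sum $\sum_jl_j(0)x_jq(x_j)$ is the value of $xq(x)$ at zero, so $\int rq\,d\mu=0$. Thus $r=\pi_k/\pi_k(0)$, and
$$\|v_0\|_{L^2(\mu)}^2=\frac1{4p(0)^2}\sum_j\frac{\nu_j}{x_j-c}=\frac1{4c\,p(0)^2}.$$

Both $r$ and $p$ alternate at the $x_j$, so each has one zero in every interval $(x_{i-1},x_i)$. Hence $\theta_1>a$, and $\theta_{i+1}$ exceeds the $i$-th zero of $p$. At every atom $x$, it follows that
$$\frac{v_t(x)}{v_0(x)}=\frac x{x+t}\prod_i\frac{\theta_i}{\theta_i+t}\ge\Big(\frac a{a+t}\Big)^2\frac{p(0)}{p(-t)} .$$
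Consequently, with $d=1+\deg\rho_+$,
$$\mathcal E_k\ge\int\Big(\frac a{a+t}\Big)^2\frac{d\sigma}{2\sqrt c\,p(-t)}\ge\frac1{1+z^{2k-d}}\int\Big(\frac a{a+t}\Big)^2\frac{z_t^k\,d\sigma}{H(z_t)D_+(z_t)}.\tag{18}$$
The last expression does not involve $c$. By (15), $\liminf\mathcal E_k/\Sigma_k\ge1/(H(z)M(f))$. Together with (16), this proves $\mathcal E_k\sim C(\kappa)\mathcal B_k$.

*The constants.* Taking $s=3/4$ shows that the maximum in (13) is at least $\frac{3\sqrt3}4(1-\frac1{3\kappa})$. Since $1+z=2/(1+\kappa^{-1/2})$, we get $C(\kappa)<8/(3\sqrt3)$. The limit follows from $\max_s\sqrt s(1+\sqrt{1-s})=3\sqrt3/4$.

Laplace's method and (6) give $\Sigma_k\sim\sqrt{ab}\,z^k/k$ for $\log x$, and $\Sigma_k\sim(ab)^{1/4}z^k/\sqrt{\pi k}$ for $x^{-1/2}$. With $M(x^{-1/2})=M(x)^{-1/2}$, this yields (14). $\square$

Finally, we treat the quadratic form. Let $\mathcal Q_k$ be the supremum of $|\mathcal G(\log)-\beta^T\log(A)\beta|\,/\,|\beta^T\log(A)\beta|$ over all inputs with spectrum in $[a,b]$ and nonzero denominator.

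**Theorem 4.** *If $a<1<b$, then $\mathcal Q_k=\infty$ for every $k$. For any other fixed interval, as $k\to\infty$,*
$$\mathcal Q_k\sim\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa\,M(\log)}\,\frac{z^{2k}}k .$$

**Proof.** If $a<1<b$, choose $k+1$ atoms with positive masses such that $\int\log x\,d\mu=0$. The error is positive by (4) and (5). Perturbing one mass gives arbitrarily large ratios.

Otherwise, $|\beta^T\log(A)\beta|=\int|\log x|\,d\mu$. Choose polynomials $0\le\rho_-\le|\log x|\le\rho_+$ with $\rho_+>0$ and $M(\rho_\pm)$ close to $M(\log)$. This is possible as before, because $|x-1|$ is a polynomial on $[a,b]$. With $w=x\rho_-$ in Lemma 5, (3) gives $R(t)\le p(-t)^{-2}\int|\log x|\,d\mu$.

With $w=x\rho_+$, take $\nu_j=l_j(0)p(x_j)/p(0)$ and $\mu_j=\nu_j/\rho_+(x_j)$. Then $\int|\log x|\,d\mu\le1$ and $x_jl_j(0)^2/\mu_j=p(0)^2\nu_j$. By interlacing,
$$\frac{(x_j+t)\,l_j(-t)^2}{x_j\,l_j(0)^2}\le\prod_{i=0}^k\Big(1+\frac t{x_i}\Big)^2\le\Big(1+\frac ta\Big)^2\frac{p(-t)^2}{p(0)^2}.$$
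So (4) gives $R(t)\ge(1+t/a)^{-2}p(-t)^{-2}$.

Integrate both bounds and apply (5), (11) and (15) with $d\sigma=dt$. We obtain $\mathcal Q_k\sim4\Sigma_{2k}/(M(x)M(\log))$, which is the claim. $\square$

**Remark 1.** For a fixed interval, the rate $z^k/k$ in [1] for $\log(A)\beta$ is optimal. So is the rate $z^{2k}/k$ for $\beta^T\log(A)\beta$, whenever a uniform relative bound exists. The rate $z^k$ for $A^{-1/2}\beta$ can be improved by exactly $k^{-1/2}$.

**Remark 2.** With $\rho_\pm=1$, the arguments for (17) and (18) bound the error relative to $\|\beta\|$. For $f(x)=1/x$, the first inequalities in (17) and (18) then meet at $c=c(k)$. So for every $k\ge1$, the conjugate gradient iterate $f_k$ satisfies
$$\sup_{A,\beta}\frac{\|A^{-1}\beta-f_k\|}{\|\beta\|}=\Big(\max_{0\le c\le a}\sqrt c\,\big[(T_k+T_{k-1})\sqrt{a-c}+(T_k-T_{k-1})\sqrt{b-c}\big]\Big)^{-1},$$
where the Chebyshev polynomials are evaluated at $(b+a)/(b-a)$.

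## 4. Numerical Examples

The values below are evaluations of closed formulas.

**Example 1.** The overshoot already occurs in dimension two. For $b>5$, take $A=\operatorname{diag}(1,b)$ and $\beta=(\sqrt{b-5},\,2)^T$. Then $S_1=5$, and the first Lanczos approximation to $\log(A)\beta$ has relative error
$$\Big[\frac{b-5}4\Big(\frac{\log5}{\log b}\Big)^2+\Big(1-\frac{\log5}{\log b}\Big)^2\Big]^{1/2}.$$
This is about $8.8$, $58$ and $437$ for $b=10^4$, $10^6$ and $10^8$, in line with the order $\sqrt b/\log b$ in (1). Lemma 4 with $\xi=1$ and $\varepsilon=k^2/b$ extends the example to every $k\le\sqrt{b/2}$.

**Example 2.** The test matrices of [1] have spectral intervals close to $[10^{-j},20]$ or equal to $[10^{-j},1]$. On these intervals, for $k\ge5$, formula (1) gives
$$\mathcal E_k(\log)\asymp z^k\,\frac{\log(1+\sqrt\kappa/k)}{\log\kappa}.$$
The factor $\sqrt\kappa/k$ of [1] is replaced by a ratio of logarithms, and the dependence on $\beta$ disappears.

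The function maximized in (13) is concave, and its derivative vanishes at $s=\frac12\big(\kappa+1-\sqrt{\kappa^2-\kappa+1}\big)$. Table 1 lists the resulting constants for the condition numbers of the second test family.

**Table 1.** The limit $C(\kappa)$ of $\mathcal E_k/\mathcal B_k$.

| $\kappa$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $\to\infty$ |
|---|---|---|---|---|---|
| $C(\kappa)$ | 1.403 | 1.493 | 1.524 | 1.535 | 1.540 |

## 5. Concluding Remarks

Among relative error bounds that depend only on $a$, $b$ and $k$, those in Theorems 1 and 2 can be improved by at most an absolute factor. For a fixed interval, Theorems 3 and 4 give the exact leading terms. For the logarithm, the position of the interval matters as well as its condition number. The Lanczos method loses a factor of order $\Omega$ against the best polynomial, and this factor can be large in the early iterations.

We have not optimized the absolute constants in Theorems 1 and 2, and we do not claim that the asymptotics are uniform in the interval. The worst-case inputs depend on $k$, so a particular matrix may converge much faster. The effect of rounding on these relative errors remains to be studied.
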